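# A Short Proof of Finite Termination in Generalized Order-Value Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez introduced a line-search method for minimizing a continuous selection of finitely many continuously differentiable functions on a compact convex set. He proved that, for positive tolerances, it stops after finitely many iterations. We give a short, self-contained proof under the same hypotheses. A one-variable minimization shows that no steplength below a fixed threshold is ever rejected. This gives at once the finiteness of every line search, the termination of the method and a bound on the number of iterations. The convergence results for his two related algorithms follow.

## 1 Introduction

A Piecewise-Smooth function is a continuous function that agrees, at each point, with some member of a fixed finite family of smooth functions. Sorting the values of such a family and keeping the $p$-th one gives the basic example, the Order-Value function.

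A first-order method for this example was studied by Andreani, Dunder and Martínez [2], and quasi-Newton versions appeared in [3]. Martínez [8] extended the first-order method to arbitrary Piecewise-Smooth functions on compact convex sets. The central convergence result of that paper, Theorem 4.2, states that the method reaches an approximately stationary point in finitely many iterations. This is the theorem that we reprove.

The argument in [8] has two stages. A preliminary theorem shows that each line search ends. Then an infinite run is assumed, and limits are taken along subsequences of iterates, of directions and of rejected steplengths. A contradiction is reached by comparing several active sets and repeating the descent analysis at the limit point, with a second sufficient-decrease constant. We know of no other published proof of the theorem.

Here both stages are replaced by one observation: *if a short step were rejected, the stopping test would already have been satisfied.* Indeed, a rejected step produces a point of the search segment at which some active function has a poor slope. If the step is short, this function is almost active and has almost the same slope at the current iterate. The argument concerns a single iteration, and no limit of iterates, directions or trial steplengths is taken.

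The ingredients have precedents. The closest one is the lemma of Larson, Menickelly and Zhou [6, Lemma 4.2], used in manifold sampling, which finds such a point on a segment for selections of functions with Lipschitz gradients. An inequality of this kind also follows from Lebourg's mean value theorem [4, Theorem 2.3.7] and the subdifferential calculus of piecewise differentiable functions [9]. Obtaining a fixed steplength from gradient information that is valid on a whole ball is an idea of Goldstein [5]. Complexity bounds for a different, regularized, method for the Order-Value function were given by Álvarez and Birgin [1]. None of these results is used below. We prove the inequality that we need in a few lines, as one proves Rolle's theorem, and our contribution is the resulting direct proof of Martínez's theorem.

Section 2 fixes the hypotheses. Section 3 contains the only lemma. In Section 4 we prove the termination theorem and deduce the other convergence results of [8, Section 4]. Section 5 contains final comments.

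## 2 Definitions and examples

The following hypotheses, which are those of [8, Section 4], hold throughout. The set $\Omega\subset\mathbb R^n$ is nonempty, convex and compact. The index set $I$ is finite, and each $f_i$, $i\in I$, is continuously differentiable on an open set containing $\Omega$. The objective function $f:\Omega\to\mathbb R$ is continuous, and the set of *active* indices

$$C(x)=\{i\in I\mid f_i(x)=f(x)\}$$

is nonempty for every $x\in\Omega$. We write $f_*=\min_\Omega f$. The norm $\|\cdot\|$ is arbitrary and $\|\cdot\|_*$ is its dual.

A direction $d$ is *feasible* at $x\in\Omega$ if $x+d\in\Omega$. Fix $\Delta>0$ and, for $\delta\ge0$, put

$$C_\delta(x)=\{i\in I\mid |f_i(x)-f(x)|\le\delta\},$$

$$M_\delta(x,d)=\max_{i\in C_\delta(x)}\nabla f_i(x)^Td,\qquad D(x)=\{d\mid x+d\in\Omega,\ \|d\|\le\Delta\}.$$

We call $x$ *stationary* if $M_0(x,d)\ge0$ for every feasible $d$. We call it *$(\delta,\varepsilon)$-stationary* if $M_\delta(x,d)\ge-\varepsilon$ for every $d\in D(x)$.

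### 2.1 Examples

1. **Order-Value function.** The $p$-th smallest of $f_1(x),\dots,f_m(x)$ satisfies the hypotheses with $I=\{1,\dots,m\}$.

2. **Functions of sorted values.** Let $g_1,\dots,g_m$ and $\Phi:\mathbb R^m\to\mathbb R$ be continuously differentiable, and let $f(x)$ be the value of $\Phi$ at the increasing rearrangement of $g_1(x),\dots,g_m(x)$. The hypotheses hold with one function $f_\pi=\Phi(g_{\pi(1)},\dots,g_{\pi(m)})$ for each permutation $\pi$. This covers the Low Order-Value and Conditional Value-at-Risk functions of [8].

## 3 An optimality condition on a segment

The lemma below is the first-order condition at a minimizer of $f$, minus a linear term, along a segment. Selecting an index that is active infinitely often is a standard device; see the proofs of [8, Theorem 3.1] and [7, Proposition 4.4].

**Lemma 3.1** *Let $d$ be feasible at $x\in\Omega$, and let $t\in(0,1]$ and $c\in\mathbb R$. If $f(x+td)>f(x)+ct$, then there are a point $y=x+sd$ with $0\le s<t$ and an index $i\in C(y)$ such that $\nabla f_i(y)^Td\ge c$.*

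*Proof.* Let $s$ minimize the continuous function $\varphi(u)=f(x+ud)-cu$ on $[0,t]$, and put $y=x+sd$. Since $\varphi(t)>\varphi(0)$, we have $s<t$. Since $I$ is finite, one index $i$ is active at $x+ud$ for a sequence of values $u\in(s,t]$ tending to $s$. By continuity, $i\in C(y)$. For those values of $u$,

$$\frac{f_i(x+ud)-f_i(y)}{u-s}=c+\frac{\varphi(u)-\varphi(s)}{u-s}\ge c,$$

and the left-hand side tends to $\nabla f_i(y)^Td$. □

## 4 Basic algorithms

The three algorithms of this section are due to Martínez, and they keep the numbers that they have in [8].

**Algorithm 4.1**

The data are $x^0\in\Omega$, $\varepsilon,\delta,\Delta>0$, $\alpha\in(0,1)$ and $0<\sigma_{\min}<\sigma_{\max}<1$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Let $d^k$ minimize $M_\delta(x^k,\cdot)$ on $D(x^k)$. Stop if $M_\delta(x^k,d^k)\ge-\varepsilon$.

**Step 2.** Starting from $t=1$, and for as long as

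$$f(x^k+td^k)>f(x^k)-\alpha\varepsilon t,\tag{1}$$

reject $t$ and replace it by any number in $[\sigma_{\min}t,\sigma_{\max}t]$. Call the accepted value $t_k$.

**Step 3.** Take any $x^{k+1}\in\Omega$ with $f(x^{k+1})\le f(x^k+t_kd^k)$.

The direction $d^k$ exists because $D(x^k)$ is compact and contains $0$. Since $d^k$ is a minimizer, the stopping test holds exactly when $x^k$ is $(\delta,\varepsilon)$-stationary.

The finitely many functions $f_i-f$ and $\nabla f_i$ are uniformly continuous on $\Omega$. Hence we can fix $\tau\in(0,1]$ such that, for all $i\in I$ and all $x,y\in\Omega$ with $\|x-y\|\le\tau\Delta$,

$$|(f_i-f)(x)-(f_i-f)(y)|\le\delta,\qquad \|\nabla f_i(x)-\nabla f_i(y)\|_*\le\frac{(1-\alpha)\varepsilon}{\Delta}.\tag{2}$$

The next statement contains both Theorem 4.1 and Theorem 4.2 of [8].

**Theorem 4.1** *Under the hypotheses of Section 2, every line search of Algorithm 4.1 ends, with $t_k\ge\sigma_{\min}\tau$. The algorithm stops at a $(\delta,\varepsilon)$-stationary point $x^k$ with*

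$$k\le\frac{f(x^0)-f_*}{\alpha\varepsilon\sigma_{\min}\tau}.\tag{3}$$

*Proof.* Suppose that Step 2 rejects some $t\le\tau$. By (1) and Lemma 3.1, there are $y\in\Omega$ and $i\in I$ with

$$\|y-x^k\|\le\tau\Delta,\qquad f_i(y)=f(y),\qquad\nabla f_i(y)^Td^k\ge-\alpha\varepsilon.$$

The first inequality in (2) gives $i\in C_\delta(x^k)$. The second then gives

$$M_\delta(x^k,d^k)\ge\nabla f_i(x^k)^Td^k\ge-\alpha\varepsilon-(1-\alpha)\varepsilon=-\varepsilon,$$

so the algorithm would have stopped at Step 1.

Thus only steplengths greater than $\tau$ are rejected. Each rejection multiplies $t$ by a factor in $[\sigma_{\min},\sigma_{\max}]$, so the line search ends with $t_k\ge\sigma_{\min}\tau$. Every completed iteration therefore lowers $f$ by at least $\alpha\varepsilon\sigma_{\min}\tau$. Since $f\ge f_*$, the algorithm stops and (3) holds. □

**Remarks.** The printed statement of [8, Theorem 4.2] leaves the direction $d$ unquantified. What its proof establishes is the stopping test, as above. The restriction $\|d\|\le\Delta$ cannot be dropped from the conclusion: for $f(x)=f_1(x)=x$ on $[0,1]$ and $\Delta\le\varepsilon<1$, the algorithm stops at $x^0=1$, although the feasible direction $d=-1$ has slope $-1$.

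The reason for using Lemma 3.1 is the following. If one applies the ordinary mean value theorem to a function $f_i$ that is active at the trial point, one obtains $f(x^k+td^k)\le f_i(x^k)-\alpha\varepsilon t$ for $t\le\tau$. This does not suffice, because $f_i(x^k)$ may exceed $f(x^k)$. In [8] that gap disappears by passing to a limit of iterates. The lemma concerns the increment of $f$ itself, so the gap never arises.

The decrease estimate uses only $d^k\in D(x^k)$ and $M_\delta(x^k,d^k)<-\varepsilon$. It therefore also holds for inexact directions with these two properties.

The rest of this section derives consequences of the theorem. The first makes (3) explicit when the gradients are Lipschitz continuous.

**Corollary 4.2** *Assume in addition that $G,L>0$ satisfy $\|\nabla f_i(x)\|_*\le G$ and $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|$ for all $i\in I$ and $x,y\in\Omega$. Then Algorithm 4.1 stops with*

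$$k\le\frac{f(x^0)-f_*}{\alpha\sigma_{\min}}\,\max\left\{\frac1\varepsilon,\ \frac{2G\Delta}{\delta\varepsilon},\ \frac{L\Delta^2}{(1-\alpha)\varepsilon^2}\right\}.$$

*Proof.* Let $x,y\in\Omega$, $d=y-x$ and $t=1$. The conclusion of Lemma 3.1 is impossible for every $c>G\|d\|$, so $f(y)-f(x)\le G\|y-x\|$. Hence each $f_i-f$ is Lipschitz continuous with constant $2G$, and (2) holds with

$$\tau=\min\left\{1,\ \frac{\delta}{2G\Delta},\ \frac{(1-\alpha)\varepsilon}{L\Delta^2}\right\}.$$

Substitute this value in (3). □

The second algorithm tries subproblems with fewer indices before it solves the full one.

**Algorithm 4.2**

The data are those of Algorithm 4.1. Iteration $k$ begins with $J=\emptyset$.

**Step 1.** Add to $J$ one index of $C_\delta(x^k)\setminus J$. Let $d^k$ minimize $\max_{i\in J}\nabla f_i(x^k)^Td$ on $D(x^k)$. Stop if the minimum is at least $-\varepsilon$.

**Step 2.** Run the line search of Algorithm 4.1. If $J\ne C_\delta(x^k)$, allow at most $\#J$ reductions of $t$, and return to Step 1 if all the trials are rejected.

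**Step 3.** Choose $x^{k+1}$ as in Algorithm 4.1.

**Corollary 4.3** *Under the hypotheses of Section 2, Algorithm 4.2 is well defined and stops after finitely many iterations at a $(\delta,\varepsilon)$-stationary point.*

*Proof.* A pass through Steps 1 and 2 with $J=C_\delta(x^k)$ coincides with those steps of Algorithm 4.1. By Theorem 4.1, it either stops or accepts a steplength of at least $\sigma_{\min}\tau$. So each iteration has at most $\#I$ passes, all of them finite. A steplength accepted in an earlier pass is at least $\sigma_{\min}^{\#I}$. Each completed iteration thus lowers $f$ by at least $\alpha\varepsilon\min\{\sigma_{\min}\tau,\sigma_{\min}^{\#I}\}$, and the algorithm must stop. Since $J\subseteq C_\delta(x^k)$, its stopping test implies $(\delta,\varepsilon)$-stationarity. □

The third algorithm drives the tolerances to zero.

**Algorithm 4.3**

Fix $\Delta>0$ and positive sequences $\delta_k\to0$ and $\varepsilon_k\to0$. For $k=0,1,\dots$, perform the following steps.

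**Step 1.** Find a $(\delta_k,\varepsilon_k)$-stationary point $x^k\in\Omega$.

**Step 2.** Stop if $x^k$ is stationary.

We recover Theorem 4.3 of [8].

**Corollary 4.4** *Under the hypotheses of Section 2, Algorithm 4.3 is well defined. If it does not stop, all limit points of its iterates are stationary.*

*Proof.* Step 1 can be carried out by Theorem 4.1. Let $x^k\to x^*$ along a subsequence, and let $d$ be feasible at $x^*$. Fix $\theta\in(0,1]$ with $\theta\operatorname{diam}\Omega\le\Delta$. By convexity, $\theta(x^*+d-x^k)\in D(x^k)$. So, for each $k$, some $i\in I$ satisfies

$$|f_i(x^k)-f(x^k)|\le\delta_k,\qquad\theta\,\nabla f_i(x^k)^T(x^*+d-x^k)\ge-\varepsilon_k.$$

One index $i$ occurs infinitely often along the subsequence. In the limit, $i\in C(x^*)$ and $\nabla f_i(x^*)^Td\ge0$. □

## 5 Conclusions

On a compact convex set, the finite termination of Martínez's method follows from uniform continuity and the first-order condition for a minimum on an interval. The complete argument consists of Lemma 3.1, the choice (2) and the proof of Theorem 4.1. It needs neither Lipschitz gradients nor generalized derivatives, and it makes a separate analysis of the line search unnecessary. It also yields a lower bound on the steplength that is common to all iterations and all starting points, and hence the iteration bound (3), which is not given in [8].
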